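# Outliers versus heavy tails in GARCH models: identification, root-n estimation and confidence regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large return may be a large innovation, which feeds into later volatility, or an outlier, which does not. The theory of rank-based GARCH estimators covers the first case. In the second, robust methods aim to limit the asymptotic bias. We show that for independent replacement outliers the bias can be removed. Each observation of a stationary GARCH$(p,q)$ series is replaced, with unknown probability $\varepsilon$, by an independent draw from an unknown distribution. The innovation distribution is also unknown. If the lag polynomials are coprime and the innovations are unbounded with no atom at zero, the whole model is identified for every $\varepsilon<1$. Under mild conditions on the innovation density and a moment bound of arbitrarily small known order, a minimum distance estimator has mean error $O(n^{-1/2})$. This holds uniformly over $\varepsilon\le 1/2$ and over all outlier distributions obeying the moment bound. In the same range we construct confidence regions of diameter $O_P(n^{-1/2})$. For larger $\varepsilon$ we obtain a polynomial rate.

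*Keywords:* Replacement outliers, Heavy tails, Minimum distance, Laplace transform, Semiparametric model.

*JEL classification:* C13, C14, C22.

## 1 Introduction

### 1.1 Robust estimation under contamination

Let $\{X_t\}$ be a strictly stationary series of returns following the GARCH$(p,q)$ equations
$$X_t=v_t^{1/2}\eta_t,\qquad v_t=1+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_jv_{t-j},\tag{1.1}$$
where $p\ge1$, $q\ge0$ and the coefficients are positive. The innovation $\eta_t$ is independent of the past and has an unknown law $F$. The scale of $F$ is free, which allows the intercept to be one. Thus $\theta=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ is the parameter $(\alpha/\omega,\beta)$ of the usual notation, as in Andrews (2012). We observe
$$Y_t=(1-I_t)X_t+I_tZ_t,\qquad 1\le t\le n.\tag{1.2}$$
The $I_t$ are i.i.d. Bernoulli$(\varepsilon)$, the $Z_t$ are i.i.d. with law $H$, and the three sequences $\{X_t\},\{I_t\},\{Z_t\}$ are independent. Neither $\varepsilon$ nor $H$ is known. This is the independent replacement outlier model of Martin and Yohai (1986).

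When $\varepsilon=0$, heavy tails of $F$ can be handled by non-Gaussian quasi-likelihood (Berkes and Horváth 2004), trimming (Hill 2015) or ranks (Andrews 2012; Liu and Mukherjee 2019). These methods reconstruct the volatility from past observations. When $\varepsilon>0$, the reconstruction is wrong even at the true parameter. Carnero et al. (2007) study the biases that outliers cause.

Muler and Yohai (2008) limit the propagation of outliers through the GARCH recursion, and Muler et al. (2009) do so for ARMA models. Their consistency theorems concern uncontaminated data. Wang et al. (2009) model gross errors through a specified error kernel. Lecestre (2023) gives risk bounds for Markov models that contain a term depending on the contamination rate, and Alquier et al. (2026) study robust minimum distance estimation of parametric time series models. We know of no earlier estimator shown to be consistent for $\theta$ in (1.2) when $\varepsilon$ is fixed and both $F$ and $H$ are unknown.

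The principle that serial dependence can identify an unknown noise law comes from nonparametric hidden Markov models. Gassiat et al. (2016) treat finitely many states, and Gassiat et al. (2020) prove identification and consistency for additive noise. Model (1.2) is of neither type.

This paper makes three contributions. First, we identify $(\theta,F,\varepsilon,\varepsilon H)$ for every $\varepsilon<1$ under Assumptions (A1) and (A2) below. Second, and mainly, we attain the parametric rate for $\varepsilon\le1/2$, under the additional density condition (A3) and a fractional moment bound. Third, in the same setting, we give confidence regions and a consistent rule for deciding whether outliers are present.

### 1.2 A motivating example

Muler and Yohai (2008) analysed the Electric Fuel Corporation returns with estimators designed for outliers. Liu and Mukherjee (2019, Section 3.1) returned to this series. They obtained quasi-likelihood estimates of $\beta$ equal to $0.84$ and $0.92$, against rank estimates between $0.65$ and $0.69$, and attributed the gap to innovations without a fourth moment. This raises the question whether outliers and heavy tails can be told apart when neither has a parametric model.

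The answer matters for estimation. In the usual parametrization, the rescaled rank estimator of Liu and Mukherjee satisfies
$$\frac{\hat\omega}{1-\sum_i\hat\alpha_i-\sum_j\hat\beta_j}=\frac1n\sum_{t=1}^nY_t^2$$
by construction. Take a Gaussian GARCH series with finite variance, and replace $1\%$ of the returns by values of ten standard deviations. The right side converges to $1.99$ times the true variance, so the estimator is inconsistent for every score function.

Screening for unusual values is not a general remedy. If $H$ is the marginal law of $X_t$, the marginal law of the data does not change. Yet the autocovariances of $g(X_t)$ at nonzero lags are multiplied by $(1-\varepsilon)^2$, for every bounded function $g$.

### 1.3 Outline of the paper

Section 2 gives the identification theorem, the estimator and its rate. Section 3 treats inference, and Section 4 concludes. The proofs are in Appendix A.

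## 2 Estimators for the contaminated GARCH model

*Notation.* For a measure $\nu$ we write $\nu(g)=\int g\,d\nu$. Primes denote derivatives, and $C$ is a constant that may change between occurrences. Let $\Theta$ be a compact subset of $\{\theta\in(0,\infty)^{p+q}:\sum_j\beta_j<1\}$. Put $\mathcal A_\theta(z)=\sum_i\alpha_iz^i$ and $\mathcal B_\theta(z)=1-\sum_j\beta_jz^j$. The volatility in (1.1) is
$$v_t(\theta)=c_0(\theta)+\sum_{j\ge1}c_j(\theta)X_{t-j}^2,\qquad c_0=\frac1{\mathcal B_\theta(1)},\quad\sum_{j\ge1}c_jz^j=\frac{\mathcal A_\theta(z)}{\mathcal B_\theta(z)}.$$
A *model* $m$ consists of $\theta\in\Theta$, a law $F$, the law of a strictly stationary solution of (1.1), and the measure $\nu=\varepsilon H$. The true values of $\theta$ and $F$ are $\theta_0$ and $F_0$.

### 2.1 Identification

The numbered assumptions concern the true model only. They are not imposed on competing or fitted models.

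**Assumption (A1).** The polynomials $\mathcal A_{\theta_0}$ and $\mathcal B_{\theta_0}$ are coprime.

**Assumption (A2).** The law $F_0$ has unbounded support and no atom at zero.

Assumption (A1) is the usual identifiability condition. It always holds for GARCH$(1,1)$.

**Theorem 2.1.** *Let (A1) and (A2) hold, and let $\varepsilon<1$. Any model giving the same law to $\{Y_t\}$ as the true model has the same $\theta$, $F$, $\nu$ and law of $\{X_t\}$.*

### 2.2 Minimum distance estimators and their rates

The proof of Theorem 2.1 conditions on events whose probability tends to zero, so it does not lead directly to a root-$n$ estimator. Instead we use the linearity of $v_t$ in past squared returns. It makes $e^{-\mu v_t}$ a product over lags, and the contamination can be undone in each factor separately.

Fix $\kappa\in(0,1]$, $M<\infty$ and $\bar\varepsilon<1$. Let $\mathcal M$ be the class of all models with
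$$\varepsilon\le\bar\varepsilon,\qquad \mathrm E|Y_t|^\kappa\le M.$$
Set $\gamma=\kappa/20$. For a function $g$ on $[0,\infty)$ define
$$\|g\|=|g(0)|+\sup_{y\ne z}\frac{|g(y)-g(z)|}{|y^\gamma-z^\gamma|}.$$
Let $\mathcal F$ consist of the functions
$$f(y_0,y_1,\dots)=\frac{g(y_0)\,h(y_1)}{1+\sup_{j\ge2}j^5\mu_j^\gamma}\prod_{j\ge2}\big(2e^{-\mu_jy_j}-1\big),\tag{2.1}$$
where $\|g\|,\|h\|\le1$, $\mu_j\ge0$ and the supremum is finite. Write
$$Q_mf=\mathrm E_mf(Y_0^2,Y_{-1}^2,\dots),\qquad Q_nf=\frac1n\sum_{t=1}^nf(Y_t^2,\dots,Y_1^2,0,0,\dots),$$
and let $\|\cdot\|_{\mathcal F}$ be the supremum norm over $\mathcal F$. Following the minimum distance principle of Wolfowitz (1957), let $\hat m_n\in\mathcal M$ be any measurable choice with
$$\|Q_n-Q_{\hat m_n}\|_{\mathcal F}\le\inf_{m\in\mathcal M}\|Q_n-Q_m\|_{\mathcal F}+1/n.\tag{2.2}$$
Its components are denoted by $\hat\theta_n$, $\hat\varepsilon_n$ and so on.

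**Assumption (A3).** Under $F_0$, the variable $\log\eta^2$ has a density of bounded variation, and $\mathrm E(\eta^2)^{-\kappa_1}<\infty$ for some $\kappa_1\in(0,1/2]$.

Assumption (A3) holds if $\eta$ has a density $f_0$ that is bounded near zero and $xf_0(x)$ has bounded variation. Thus (A2) and (A3) cover the normal, skew normal, logistic and double exponential laws, and Student laws with any positive degrees of freedom. We do not require symmetry, a finite mean or finite Fisher information.

To measure errors, put $\Psi(\lambda)=\int e^{-\lambda z^2}F(dz)$ and $\Xi(\lambda)=\int e^{-\lambda z^2}\nu(dz)$. Marking a second model by a tilde, let
$$\ell(\tilde m,m)=|\tilde\theta-\theta|+\sup_{\lambda\ge0}\frac{|\tilde\Psi(\lambda)-\Psi(\lambda)|+|\tilde\Xi(\lambda)-\Xi(\lambda)|}{1+\lambda^\gamma}.$$
Taking $\lambda=0$ shows that $\ell(\tilde m,m)\ge|\tilde\theta-\theta|+|\tilde\varepsilon-\varepsilon|$. Let $\mathcal M_0$ be the set of models in $\mathcal M$ with $(\theta,F)=(\theta_0,F_0)$. The central step is the following inequality.

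**Proposition 2.1.** *Let (A1)–(A3) hold. There are $C<\infty$ and $\varsigma\in(0,1]$ such that*
$$\ell(\tilde m,m)\le C\|Q_{\tilde m}-Q_m\|_{\mathcal F}^{\varsigma}\qquad\text{for all }m\in\mathcal M_0,\ \tilde m\in\mathcal M.$$
*The exponent $\varsigma$ depends only on $\Theta$, $\kappa$ and $\bar\varepsilon$. It equals $1$ if $\bar\varepsilon\le1/2$.*

**Theorem 2.2.** *Let (A1)–(A3) hold. If $\bar\varepsilon\le1/2$, then for all $n$,*
$$\sup_{m\in\mathcal M_0}\mathrm E_m\,\ell(\hat m_n,m)\le Cn^{-1/2}.$$
*For any $\bar\varepsilon<1$ the same holds with the bound $Cn^{-\varsigma/2}$. The constant depends on $(\theta_0,F_0)$ and $\mathcal M$.*

The maximal asymptotic bias over this contamination class is therefore zero. Even with half of the observations replaced, the rate is the one available for clean data with a known, regular innovation density.

Knowledge of $M$ is unnecessary for a rate in probability. If $\mathrm E|Y_t|^\kappa<\infty$, use $\hat M=1+n^{-1}\sum_t|Y_t|^\kappa$. By ergodicity, $\hat M$ eventually lies between $\mathrm E|Y_t|^\kappa$ and $\mathrm E|Y_t|^\kappa+2$. The same proof then gives $\ell(\hat m_n,m)=O_P(n^{-\varsigma/2})$.

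### 2.3 Estimation of the scale

To restore an intercept, write $\eta_t=\omega^{1/2}\eta_t^\circ$ and normalize by $\mathrm E\exp\{-(\eta_t^\circ)^2/2\}=2^{-1/2}$. This convention requires no moments and is satisfied by the standard normal law. The intercept is then $\omega$, and the ARCH coefficients are $\omega\alpha_i$.

The value $\omega$ is the unique root of $\Psi(1/(2\omega))=2^{-1/2}$. Define $\hat\omega_n$ in the same way from $\hat\Psi_n$. Since $\Psi'<0$, under (A1)–(A3) with $\bar\varepsilon\le1/2$ this root exists with probability tending to one, and $\hat\omega_n-\omega=O_P(n^{-1/2})$. We claim no such rate for the unit variance convention.

### 2.4 Computational aspects

The estimator uses no bandwidth, trimming level or initial estimate. However, (2.2) is a non-convex optimization over two distributions. Our results concern its statistical accuracy, and we do not provide a fast algorithm.

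## 3 Confidence regions and detection of outliers

We calibrate the distance by a version of the method of batch means. Fix an integer $B\ge2$, and suppose for simplicity that it divides $n$. Split the summands of $Q_n$ into $B$ consecutive blocks of equal length, with averages $Q^{(1)},\dots,Q^{(B)}$. Let $(O_{ib})$ be an orthogonal matrix whose first row is $B^{-1/2}(1,\dots,1)$. Define
$$t_n=n^{-1/2}+\max_{2\le i\le B}\Big\|B^{-1/2}\sum_bO_{ib}Q^{(b)}\Big\|_{\mathcal F},\qquad\mathcal C_n=\{m\in\mathcal M:\|Q_n-Q_m\|_{\mathcal F}\le t_n\}.$$

**Theorem 3.1.** *Let (A1)–(A3) hold and let $\bar\varepsilon\le1/2$.*

*(i) For each $m\in\mathcal M_0$ we have $\liminf_n\mathrm P_m(m\in\mathcal C_n)\ge1-1/B$, and the $\ell$-diameter of $\mathcal C_n$ is $O_P(n^{-1/2})$.*

*(ii) Declare outliers present when $\hat\varepsilon_n>n^{-1/2}\log n$. The error probability of this rule tends to zero, uniformly over those $m\in\mathcal M_0$ with $\varepsilon=0$ or $\varepsilon\ge2n^{-1/2}\log n$.*

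With $B=20$, the projections of $\mathcal C_n$ are simultaneous, conservative, asymptotic $95\%$ confidence sets for $\theta$ and $\varepsilon$. Part (ii) answers the question of Section 1.2 within model (1.2).

## 4 Conclusion

Independent replacement outliers can be separated from heavy-tailed innovations without a parametric model for either. Under (A1)–(A3) and a fractional moment bound, this costs nothing in rate as long as $\varepsilon\le1/2$.

We have not derived a limit distribution for $\hat\theta_n$, and we do not know the best rate for $\varepsilon>1/2$. Additive outliers and outliers occurring in patches are not covered.

## Appendix A. Proofs of Proposition 2.1 and Theorems 2.1, 2.2 and 3.1

Three standard facts are needed.

**Fact 1** (Berkes et al. 2003, Section 3). On the convex hull of $\Theta$, the function $c_0\ge1$ is smooth and $c_1=\alpha_1$. For some $\rho<1$ and all $j\ge1$,
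$$0\le c_j\le C\rho^j,\qquad|\partial c_j/\partial\theta|\le Cjc_j.$$
The last bound holds because $c_j$ is a polynomial of degree at most $j$ with nonnegative coefficients.

**Fact 2.** Suppose that $\mathrm E|X_t|^\kappa<\infty$. Then $(\theta,F)$ determines the law of $\{X_t\}$. Let $X_{t,k}$ be generated by the same innovations after setting $X_s=0$ for $s<t-k$. Then $X_{t,k}^2\le X_t^2$, and $|X_t|^{2\gamma}-|X_{t,k}|^{2\gamma}$ tends to zero geometrically in $L^6$.

Indeed, the top Lyapunov exponent of the GARCH matrices is negative (Bougerol and Picard 1992). A small moment of their product therefore decays geometrically (Berkes et al. 2003, proof of Lemma 2.3). Interpolation with $|X_t|^{2\gamma}\in L^{10}$ gives the assertion.

**Fact 3.** Let (A1) and (A2) hold.

(i) If $v_0(\theta)/v_0(\theta_0)$ is a.s. constant, then $\theta=\theta_0$.

(ii) Let $v_*$ be the derivative of $v_0(\cdot)$ at $\theta_0$ in the direction $\theta_*$. If $v_*/v_0(\theta_0)$ is a.s. constant, then $\theta_*=0$.

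To see this, call the constant $c$. Since $\eta^2$ is non-degenerate, there is no nontrivial affine relation among the $X_{-j}^2$, so we may compare coefficients. In (i) we get $\mathcal A_\theta\mathcal B_{\theta_0}=c\mathcal A_{\theta_0}\mathcal B_\theta$. Coprimality gives $\mathcal B_\theta=\mathcal B_{\theta_0}$, and the intercepts give $c=1$.

In (ii), with stars denoting directional derivatives, $(\mathcal A_*-c\mathcal A_{\theta_0})\mathcal B_{\theta_0}=\mathcal A_{\theta_0}\mathcal B_*$. Thus $\mathcal B_{\theta_0}$ divides $\mathcal B_*$, which has degree at most $q$ and vanishes at zero. Hence $\mathcal B_*=0$. The intercept gives $c=0$, and so $\mathcal A_*=0$.

**Idea of the proof of Theorem 2.2.** Lemma A.1 bounds the sampling error. The rest is a deterministic comparison of two models. Lemma A.3 undoes the contamination in infinitely many lags. Lemma A.4 bounds the errors in $F$ and $\nu$ in terms of each other, with constants whose product is less than one. Only a weaker, compact norm remains on the right side. Lemma A.5 removes that norm by showing that the linearized equations have no nonzero solution. This last step follows the compactness and uniqueness method familiar from inverse problems.

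### A.1 Proof of Theorem 2.1

Let $\pi$ be the law of $X_t$, and mark the competing model by a tilde. Conditioning on $\{X_t\}$ shows that, in any model and for bounded $g,h$,
$$\mathrm{Cov}\{g(Y_0),h(Y_1)\}=(1-\varepsilon)^2\,\mathrm{Cov}\{g(X_0),h(X_1)\}.\tag{A.1}$$
Let $S$ be a bounded Borel set. Since $v_1\ge\alpha_1X_0^2$ and $\mathrm P(\eta=0)=0$, we have $\mathrm P(X_1\in S\mid|X_0|>u)\to0$ as $u\to\infty$. Therefore
$$\mathrm{Cov}\{1(|Y_0|>u),1(Y_1\in S)\}=-(1-\varepsilon)^2\,\mathrm P(|X_0|>u)\{\pi(S)+o(1)\}.\tag{A.2}$$
This is nonzero for large $u$ when $\pi(S)>0$. By (A.1), $\tilde\varepsilon<1$ and $\tilde X_0$ is unbounded.

Next take $g=1_{\{0\}}$ and $h(x)=e^{-x^2}$. The true covariance is zero. If $0<\mathrm P(\tilde\eta=0)<1$, the competing covariance is positive. This is because the event $\{\tilde X_0=0\}$ is independent of $\tilde v_1-\tilde\alpha_1\tilde X_0^2$, and $\tilde\Psi$ is strictly decreasing. Hence $\mathrm P(\tilde\eta=0)=0$, and (A.2) holds in both models.

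Taking ratios of (A.2) for two sets shows that $\pi$ and $\tilde\pi$ are proportional, hence equal. Then (A.2) gives $\tilde\varepsilon=\varepsilon$. The marginal law $(1-\varepsilon)\pi+\nu$ of $Y_t$ now gives $\tilde\nu=\nu$.

For finitely many bounded functions $g_t$,
$$\mathrm E\prod_tg_t(X_t)=\mathrm E\prod_t\frac{g_t(Y_t)-\nu(g_t)}{1-\varepsilon}.$$
So the two laws of $\{X_t\}$ agree. Comparing the smallest conditional medians of $X_0^2$ given the past shows that $v_0(\tilde\theta)/v_0(\theta_0)$ is constant. Fact 3 gives $\tilde\theta=\theta_0$, and then $\tilde F=F_0$. ∎

### A.2 The empirical process

**Lemma A.1.** *We have $\sup_{m\in\mathcal M_0}\mathrm E_m\|Q_n-Q_m\|_{\mathcal F}\le Cn^{-1/2}$. For fixed $m\in\mathcal M_0$, the processes $(n/B)^{1/2}(Q^{(b)}-Q_m)$, $1\le b\le B$, converge jointly in $\ell^\infty(\mathcal F)$ to i.i.d. tight centred Gaussian processes.*

*Proof.* Put $u_j=y_j^\gamma$ and $\bar u_j=\bar y_j^\gamma$. Since $|e^{-\mu y_j}-e^{-\mu\bar y_j}|\le C\mu^\gamma|u_j-\bar u_j|$,
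$$\sup_{f\in\mathcal F}|f(y)-f(\bar y)|\le C(1+u_0+\bar u_0)(1+u_1+\bar u_1)\sum_{j\ge0}(1+j)^{-5}|u_j-\bar u_j|.\tag{A.3}$$
Suprema over $\mathcal F$ can be taken over a countable subclass, so they are measurable. Let $y(t)=(Y_t^2,Y_{t-1}^2,\dots)$. By (A.3), replacing the zero-padded arguments in $Q_n$ by $y(t)$ costs $O(1/n)$ in mean.

Define $y(t,k)$ by starting the recursion at time $t-2k$, contaminating with the same $I_s,Z_s$, and setting all coordinates beyond lag $k$ to zero. This sequence is stationary and $2k$-dependent. By (A.3), Fact 2 and Hölder's inequality,
$$\Big\|\sup_{f\in\mathcal F}|f(y(t))-f(y(t,k))|\Big\|_{L^2}\le Ck^{-4}.\tag{A.4}$$

Let $U=(1+u_0)^2(1+u_1)^2$, which is bounded in $L^2$ uniformly in $k$. On sequences vanishing beyond lag $k$, the function $f/U$ is a product of $k+2$ univariate functions, each bounded by $1$ and of variation at most $3$. Such functions have $L^2$ entropy at most $C/\epsilon$ under every probability measure (van der Vaart and Wellner 1996, Theorem 2.7.5). Apply this to the measure weighted by $U^2$. Under any measure, the truncated class then has entropy at most $Ck^2/\epsilon$ at radius $\epsilon\|U\|_{L^2}$.

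Consider the differences $f(y(t,2k))-f(y(t,k))$. Split the times into $4k+1$ residue classes, within each of which the terms are i.i.d. Symmetrization, Dudley's entropy bound and (A.4) bound the mean supremum of each normalized empirical process by $Ck(k^{-4})^{1/2}$. Recombining the classes costs a factor $(4k+1)^{1/2}$. The contribution to $n^{1/2}\mathrm E\|Q_n-Q_m\|_{\mathcal F}$ is thus at most $Ck^{-1/2}$. The initial term $f(y(t,1))$ contributes $O(1)$ by the same argument. Summing over $k=1,2,4,\dots$ proves the first claim.

For fixed $k$, the block processes built from $y(t,k)$ are asymptotically tight, by the entropy bound applied within residue classes. Their finite-dimensional limits are i.i.d. Gaussian, by the central limit theorem for finitely dependent sequences. For dyadic $k$ the normalized approximation error is $O(k^{-1/2}+n^{-1/2})$ in mean. Letting $k\to\infty$ proves the second claim. ∎

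### A.3 Comparison of two models

Throughout this subsection, (A1)–(A3) hold. We consider a sequence of pairs $m\in\mathcal M_0$, $\tilde m\in\mathcal M$ with $\|Q_{\tilde m}-Q_m\|_{\mathcal F}\to0$. The index is suppressed, constants do not depend on it, and we pass to subsequences freely.

From now on $F$, $\nu$ and $\pi$ denote the images of these measures under squaring, and $\xi$ stands for $\eta^2$. Write $x_j=X_{-j}^2$ and $e_\lambda(x)=e^{-\lambda x}$. The volatilities at time zero in the two models are $v$ and $\tilde v$, and the expectations are $\mathrm E$ and $\tilde{\mathrm E}$. The law of $\{x_j\}$ under $\mathrm E$ is fixed along the sequence. In both models $F$, $\nu$ and $\pi$ have uniformly bounded moments of order $10\gamma$.

Define
$$\delta=\frac{\nu-\tilde\nu}{1-\tilde\varepsilon},\qquad d(\lambda)=\delta(e_\lambda),\qquad\chi=1-d(0),\qquad Tg=\chi g+\delta(g),\qquad\psi=\tilde\Psi-\Psi.$$

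**Lemma A.2.** *Along a subsequence, $\tilde\theta\to\theta_0$, $\tilde F\to F$ weakly, $\tilde{\mathrm E}\tilde v^\gamma\to\mathrm Ev^\gamma$, and $\delta(g)\to0$ for every bounded continuous $g$.*

*Proof.* We may replace innovations and outliers by their absolute values. By compactness and the moment bounds, we may assume that $\tilde\theta$, $\nu$, $\tilde\nu$ and the joint law of $\{(\tilde X_t,\tilde\eta_t)\}$ converge. The tails of the volatility series are uniformly small in probability by Fact 1. Stationarity and independence are preserved under weak limits. Hence the limits are again models.

The bounded continuous members of $\mathcal F$ span all finite products of exponentials. The two limit models therefore have the same observed law, and they coincide by Theorem 2.1. Finally, $\tilde{\mathrm E}\tilde v^{2\gamma}$ is bounded, which gives the convergence of moments. ∎

We use the quantities
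$$N=\sup_{\lambda>0}\lambda^{1-\gamma}|d'(\lambda)|,\qquad N_F=\sup_{\lambda>0}\lambda^{1-\gamma}|\psi'(\lambda)|,$$
$$w(d)=|d(0)|+\sup_{\lambda>0}\frac{|d(\lambda)-d(0)|}{\lambda^{\gamma/2}+\lambda},\qquad r=|\tilde\theta-\theta_0|+w(d).$$
The moment bounds show that $N$ and $N_F$ are bounded. Together with Lemma A.2, this gives $r\to0$. We may thus assume $|d(0)|\le1/2$ and $\tilde c_1\ge3c_1/4$. Put $D=\|Q_{\tilde m}-Q_m\|_{\mathcal F}^\varsigma$, with $\varsigma$ as in the next lemma.

**Lemma A.3.** *There is $\varsigma=\varsigma(\Theta,\kappa,\bar\varepsilon)\in(0,1]$, equal to $1$ when $\bar\varepsilon\le1/2$, with the following property. If $\Lambda\ge1$ and $0\le\mu_j\le\Lambda\rho^j$, then*
$$\Big|\tilde{\mathrm E}\Big[g(x_0)h(x_1)\prod_{j\ge2}e_{\mu_j}(x_j)\Big]-\mathrm E\Big[Tg(x_0)\,Th(x_1)\prod_{j\ge2}Te_{\mu_j}(x_j)\Big]\Big|\le C\Lambda^C\|g\|\|h\|D.$$

*Proof.* The function $\chi e_\mu+d(0)$ lies between $d(0)$ and $1$. Hence
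$$|Te_\mu|\le1+C\min(1,\mu^\gamma),\qquad\text{and}\qquad\prod_j\{1+C\min(1,\mu_j^\gamma)\}\le C\Lambda^C.\tag{A.5}$$
Also, both $|e_\mu(x)-1|$ and $|Te_\mu(x)-1|$ are at most $C\mu^\gamma(1+x^\gamma)$. Truncating both products at lag $L$ therefore costs at most $C\Lambda^C\rho^{\gamma L}\|g\|\|h\|$.

Let $Sg=\{g-\tilde\nu(g)\}/(1-\tilde\varepsilon)$, so that $\|Sg\|\le C\|g\|$. Given the clean series, the observations are independent. The conditional mean of $Sg(Y_{-j}^2)$ is $g(x_j)$ under $\tilde m$ and $Tg(x_j)$ under $m$. The truncated difference is thus $Q_{\tilde m}-Q_m$ applied to
$$Sg(y_0)\,Sh(y_1)\prod_{j=2}^LSe_{\mu_j}(y_j).$$
Now
$$Se_\mu=\frac{(2e_\mu-1)+\{1-2\tilde\nu(e_\mu)\}}{2(1-\tilde\varepsilon)}.$$
Let $s(\mu)$ be the sum of the absolute coefficients of $2e_\mu-1$ and $1$ in this expression. Expanding the product gives multiples of functions of the form (2.1), with some $\mu_j$ replaced by zero. The truncated difference is consequently at most
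$$C\Lambda^\gamma\|g\|\|h\|\,\|Q_{\tilde m}-Q_m\|_{\mathcal F}\prod_{j=2}^Ls(\mu_j).$$

If $\tilde\varepsilon\le1/2$, both coefficients are nonnegative, and
$$s(\mu)=1+\frac{\tilde\nu(1-e_\mu)}{1-\tilde\varepsilon}\le1+C\min(1,\mu^\gamma).$$
Use (A.5) and let $L\to\infty$. In general $s(\mu)\le(1-\bar\varepsilon)^{-1}$. Balancing the two errors in $L$ gives the claim with $\varsigma=\log\rho^{-\gamma}/\log\{\rho^{-\gamma}(1-\bar\varepsilon)^{-1}\}$. ∎

The value $1/2$ plays a similar role in the inversion of erasure channels (Polyanskiy et al. 2017).

We next record two consequences. The law $\pi$ has an infinite moment of some integer order $k$. Otherwise $\mathrm Ev^k\ge\alpha_1^k\,\mathrm E\xi^k\,\mathrm Ev^k$ for all $k$ would make $\xi$ bounded. Fix this $k$. Choose $s\in(0,\gamma/2]$ so small that
$$R=\sum_{j\ge1}j\rho^{js}(1+x_j^s)\quad\text{satisfies}\quad\mathrm ER^{k/\kappa_1}<\infty.$$
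In particular $\mathrm ER^2<\infty$. For $i=1,2$ put
$$\Pi_i(\mu)=e^{-\mu c_0}\prod_{j\ge i}e_{\mu c_j}(x_j),\qquad\tilde\Pi_i(\mu)=e^{-\mu\tilde c_0}\prod_{j\ge i}Te_{\mu\tilde c_j}(x_j),$$
so that $\Pi_1(\mu)=e^{-\mu v}$.

We have $Te_\mu-e_\mu=d(\mu)-d(0)+d(0)(1-e_\mu)$. Moreover, $1-e^{-u}$ and $ue^{-u}$ are at most $u^s$. By Fact 1, the $j$th factors of $\tilde\Pi_i$ and $\Pi_i$ differ by at most $Cr(1+\mu)j\rho^{js}(1+x_j^s)$. Telescoping, and using (A.5) and $c_0,\tilde c_0\ge1$, we get
$$|\tilde\Pi_i(\mu)|\le Ce^{-\mu/2},\qquad|\tilde\Pi_i(\mu)-\Pi_i(\mu)|\le CrRe^{-\mu/2}.\tag{A.6}$$
Lemma A.3 also gives
$$\big|\tilde{\mathrm E}[g(x_0)e^{-\mu\tilde v}]-\mathrm E[Tg(x_0)\tilde\Pi_1(\mu)]\big|\le C\|g\|e^{-\mu/2}D.\tag{A.7}$$
In particular, $\Delta(\mu)=\tilde{\mathrm E}e^{-\mu\tilde v}-\mathrm Ee^{-\mu v}$ satisfies $|\Delta(\mu)|\le C(r+D)e^{-\mu/2}$.

**Lemma A.4.** *Eventually along the sequence, $N+N_F\le C(r+D)$.*

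*Proof.* Let $\phi_0(u)=e^{-u}$ and $\phi_1(u)=ue^{-u}$. Then $\delta(\phi_1(\lambda\,\cdot))=-\lambda d'(\lambda)$, and likewise for $\tilde F-F$ and $\psi$.

*Step 1: a bound on $N_F$.* The functions $a(v)=v^{-3}\sum_{l=0}^La_le^{-lv}$ are dense in $L^1$ of the law of $v$, by the Weierstrass theorem. Since $v$ is non-degenerate, $(\mathrm Ev^\gamma)^2<\mathrm Ev^{2\gamma}$. Approximating $v^{2\gamma}/\mathrm Ev^{2\gamma}$, we can fix such a function with
$$\mathrm Ea(v)=1,\qquad A\,\mathrm Ev^\gamma<1,\qquad\text{where }A=\mathrm E\{|a(v)|v^{-\gamma}\}.\tag{A.8}$$

For integers $K\ge3$ let
$$\mathsf j_K(u)=\sum_{l\ge0}\frac{(-u)^l}{l!\,(l+K-1)!}=u^{-(K-1)/2}J_{K-1}(2\sqrt u),$$
where $J_{K-1}$ is the Bessel function. Then $\mathsf j_K'=-\mathsf j_{K+1}$ and $|\mathsf j_K(u)|\le C(1+u)^{-(K-1)/2}$. For $i=0,1$, the function $h_i(u)=u^i\mathsf j_{3+i}(u)$ is therefore bounded, tends to zero at infinity, and has $\|h_i\|<\infty$. Termwise integration gives, for $c\ge0$,
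$$a(v)\phi_i(c/v)=\int_0^\infty e^{-\mu v}b_i(\mu,c)\,d\mu,\qquad b_i(\mu,c)=\sum_la_l(\mu-l)_+^2\,h_i\big(c(\mu-l)_+\big).$$
Here $|b_i|\le C\mu^2$ and $\|b_i(\mu,\lambda\,\cdot)\|\le C(1+\mu)^3(\lambda^\gamma+1_{\{i=0\}})$. The case $i=c=0$ and the bound on $\Delta$ show that $\tilde{\mathrm E}a(\tilde v)=1+O(r+D)$.

Under $\tilde m$, the ratio $x_0/\tilde v$ has law $\tilde F$ and is independent of $\tilde v$. Integrating (A.7) over $\mu$ with $g=b_i(\mu,\lambda\,\cdot)$ yields
$$\begin{aligned}\tilde F(\phi_i(\lambda\,\cdot))\,\tilde{\mathrm E}a(\tilde v)={}&\chi F(\phi_i(\lambda\,\cdot))+\mathrm E\big[a(v)\,\delta(\phi_i(\lambda\,\cdot/v))\big]\\&+\int_0^\infty\mathrm E\big[Tb_i(\mu,\lambda\,\cdot)(x_0)\{\tilde\Pi_1(\mu)-\Pi_1(\mu)\}\big]d\mu+O\big((\lambda^\gamma+1_{\{i=0\}})D\big).\end{aligned}\tag{A.9}$$
Take $i=1$. We have $|Tg(x)|\le C\|g\|(1+x^\gamma)$ and $\phi_1(u)\le u^\gamma$. With (A.6), this gives
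$$N_F\le AN+C(r+D).\tag{A.10}$$

*Step 2: a bound on $d'$ away from zero.* Let $g=\phi_1(\lambda\,\cdot)$. Lemma A.3 with $h=1$ and all $\mu_j=0$ gives
$$\delta(g)=\tilde\pi(g)-\pi(g)+d(0)\pi(g)+O(\lambda^\gamma D).$$
Conditioning on the volatility,
$$\tilde\pi(g)-\pi(g)=\tilde{\mathrm E}\big[(\tilde F-F)(\phi_1(\lambda\tilde v\,\cdot))\big]-\int\lambda\xi\,\Delta'(\lambda\xi)F(d\xi).$$
Integrate the last term by parts in $\log\xi$. By (A3), its absolute value is at most $C\sup|\Delta|$. Hence
$$\lambda^{1-\gamma}|d'(\lambda)|\le N_F\,\tilde{\mathrm E}\tilde v^\gamma+C(1+\lambda^{-\gamma})(r+D).\tag{A.11}$$

*Step 3: a bound on $d'$ near zero.* Fix $\lambda>0$. In the competing model,
$$\tilde{\mathrm E}[e_\lambda(x_0)h(x_1)]=\int\tilde{\mathrm E}[h(x_1)e^{-\lambda\xi\tilde v}]\,\tilde F(d\xi).$$
Apply Lemma A.3 to both sides, using $\|he_\mu\|\le C(1+\mu^\gamma)\|h\|$. Expanding $T$ at lag one gives
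$$\delta(h)\pi(Te_\lambda)-\int\delta(he_{\lambda\xi\tilde c_1})\,\mathrm E\tilde\Pi_2(\lambda\xi)\,\tilde F(d\xi)=\mathrm E[h(x_1)\{V_\lambda-\chi d(\lambda)\}]+O(\|h\|D).\tag{A.12}$$
The constant may depend on $\lambda$, and
$$V_\lambda=\psi(\lambda v)+(1-\chi^2)\Psi(\lambda v)+\int\Gamma(\lambda\xi)\tilde F(d\xi),\qquad\Gamma(\mu)=\chi e^{-\mu\tilde c_1x_1}\tilde\Pi_2(\mu)-e^{-\mu v}.$$
By (A.6) and $\tilde c_1\ge3c_1/4$,
$$|\Gamma(\mu)|\le CrRe^{-\mu(1+c_1x_1)/2}.\tag{A.13}$$

Take $\lambda=1$ and $h=\phi_1(\zeta\,\cdot)$ with $0<\zeta\le\zeta_0\le1$. Then $\|h\|\le C\zeta^\gamma$ and $0\le h(x)\le(\zeta x)^{2\gamma}$. Also $|V_1|\le C(N_Fv^\gamma+rR)$, and
$$|\delta(he_y)|=\zeta|d'(\zeta+y)|\le N\zeta^\gamma\{\zeta_0/(\zeta_0+y)\}^{1-\gamma}.$$
Since $\pi(Te_1)\to\pi(e_1)>0$, we obtain
$$\zeta^{1-\gamma}|d'(\zeta)|\le CN\int\Big(\frac{\zeta_0}{\zeta_0+\tilde c_1\xi}\Big)^{1-\gamma}\tilde F(d\xi)+C\zeta_0^\gamma N_F+C(r+D),$$
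with $C$ independent of $\zeta_0$. Recall that $\tilde F\to F$ and $F(\{0\})=0$. Using (A.10), we can fix $\zeta_0$ so that the right side is eventually at most $N/2+C(r+D)$.

For $\lambda\ge\zeta_0$, combine (A.10) with (A.11). Altogether,
$$N\le\max(1/2,\ A\,\tilde{\mathrm E}\tilde v^\gamma)\,N+C(r+D).$$
By (A.8) and Lemma A.2, the coefficient of $N$ has a limit below one. Since $N$ is finite, this bounds $N$, and (A.10) then bounds $N_F$. ∎

**Lemma A.5.** *There is no subsequence along which $r>0$ and $D/r\to0$.*

*Proof.* Suppose there is one. By Lemma A.4 and the Arzelà–Ascoli theorem, we may assume
$$(\tilde\theta-\theta_0)/r\to\theta_*,\qquad d/r\to d_*,\qquad\psi/r\to\psi_*,$$
the last two locally uniformly on $[0,\infty)$. Both limit functions are Lipschitz in $\lambda^\gamma$. Since $\lambda^\gamma=o(\lambda^{\gamma/2}+\lambda)$ at zero and at infinity, $w(d/r-d_*)\to0$. Therefore
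$$|\theta_*|+w(d_*)=1.\tag{A.14}$$

Consider the telescoping series for $\Gamma(\mu)/r$. Each term converges locally uniformly in $\mu$, and the terms are dominated as in the proof of (A.6). Hence, almost surely, $\Gamma/r$ converges locally uniformly to a continuous function $\Gamma_*$. This limit obeys (A.13) with $r=1$.

Take $h=e_\zeta$ in (A.12), divide by $r$ and pass to the limit. For all $\lambda>0$ and $\zeta\ge0$,
$$\pi(e_\lambda)d_*(\zeta)-\int_0^\infty d_*(\zeta+y)K_\lambda(y)\,dy=\mathrm E[e^{-\zeta x_1}\{W_\lambda-d_*(\lambda)\}],\tag{A.15}$$
where
$$W_\lambda=\psi_*(\lambda v)+2d_*(0)\Psi(\lambda v)+\int\Gamma_*(\lambda\xi)F(d\xi)$$
is integrable. Here $K_\lambda(y)dy$ is the image of the measure $\mathrm E\Pi_2(\lambda\xi)F(d\xi)$ under $y=\lambda c_1\xi$. It has a density by (A3), and it has exponential moments. Moreover,
$$\int K_\lambda=\mathrm E\Psi(\lambda(v-c_1x_1))>\mathrm E\Psi(\lambda v)=\pi(e_\lambda).$$

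*Step 1: $d_*$ and $\psi_*$ vanish at infinity.* As $\zeta\to\infty$, the right side of (A.15) tends to zero because $x_1>0$ a.s. Also $d_*(\zeta+y)-d_*(\zeta)\to0$, and this difference is bounded by $Cy^\gamma$. Thus $\{\pi(e_\lambda)-\int K_\lambda\}d_*(\zeta)\to0$, and so $d_*(\zeta)\to0$.

Next divide (A.9), with $i=0$, by $r$. By Lemma A.2, $Tb_0\to b_0$ pointwise, and $|Tb_0|\le C\mu^2$. In the limit,
$$|\psi_*(\lambda)-\mathrm E[a(v)d_*(\lambda/v)]|\le C\Psi(\lambda)+C\int_0^\infty e^{-\mu/2}\,\mathrm E[R\,|b_0(\mu,\lambda x_0)|]\,d\mu,$$
with $C$ independent of $\lambda$. Dominated convergence gives $\psi_*(\lambda)\to0$ as $\lambda\to\infty$. In particular, $d_*$ and $\psi_*$ are bounded.

*Step 2: $W_\lambda$ is negligible after a large return.* Let $G(\zeta)=\mathrm E[x_1^ke^{-\zeta x_1}]$. This function is decreasing, and it tends to infinity as $\zeta\downarrow0$ by the choice of $k$.

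The first two terms of $W_\lambda$ are bounded. They tend to zero uniformly as $x_1\to\infty$, because $v\ge c_1x_1$. By (A.13) and (A3), the third term is at most $CR\,\Psi(\lambda c_1x_1/2)\le CRx_1^{-\kappa_1}$ in absolute value. Hölder's inequality gives
$$\mathrm E[Rx_1^{k-\kappa_1}e^{-\zeta x_1}]\le G(\zeta)^{1-\kappa_1/k}(\mathrm ER^{k/\kappa_1})^{\kappa_1/k}.$$
Hence, for fixed $\lambda$, the quantity $\mathrm E[x_1^ke^{-\zeta x_1}|W_\lambda|]$ is at most $C\{1+G(\zeta)\}$ for all $\zeta>0$, and it is $o(G(\zeta))$ as $\zeta\downarrow0$.

*Step 3: $d_*$ is smooth.* Write $K_1=K^a+K^b$, where $K^a\in C_c^\infty(0,\infty)$ and $\int|K^b|<\pi(e_1)/2$. Equation (A.15) with $\lambda=1$ becomes
$$\pi(e_1)d_*(\zeta)-\int_0^\infty d_*(\zeta+y)K^b(y)\,dy=\Omega(\zeta),$$
where $\Omega(\zeta)$ is the right side of (A.15) plus $\int d_*(y)K^a(y-\zeta)\,dy$. The function $\Omega$ is bounded, and smooth on $(0,\infty)$. Each of its derivatives is bounded away from the origin, and $|\Omega^{(k)}|\le C(1+G)$ by Step 2.

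The Neumann series in the space of bounded functions gives $d_*(\zeta)=\int\Omega(\zeta+y)\,\tau(dy)$, for a finite signed measure $\tau$ on $[0,\infty)$. Thus $d_*$ is smooth on $(0,\infty)$, with derivatives bounded away from the origin. Since $G$ decreases, $|d_*^{(k)}|\le C(1+G)$.

*Step 4: $d_*=0$.* Differentiate (A.15) $k$ times in $\zeta$, divide by $G(\zeta)$ and let $\zeta\downarrow0$. The ratio $d_*^{(k)}(\zeta+y)/G(\zeta)$ is bounded and tends to zero for each $y>0$. So the integral term vanishes in the limit. The term containing $W_\lambda$ vanishes by Step 2. Therefore
$$\lim_{\zeta\downarrow0}\frac{(-1)^kd_*^{(k)}(\zeta)}{G(\zeta)}=-\frac{d_*(\lambda)}{\pi(e_\lambda)}\qquad\text{for every }\lambda>0.$$
The left side does not involve $\lambda$, so $d_*(\lambda)=c\,\pi(e_\lambda)$ for a constant $c$. But then $(-1)^kd_*^{(k)}=cG$, and the display reads $c=-c$. Hence $d_*=0$, and $w(d)=o(r)$.

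*Step 5: $\theta_*=0$.* Let $P=\prod_{j=1}^Le^{-\zeta_jx_j}$, with fixed $L$ and $\zeta_j\ge0$. Apply Lemma A.3 to both sides of
$$\tilde{\mathrm E}[Pe_\lambda(x_0)]=\int\tilde{\mathrm E}[Pe^{-\lambda\xi\tilde v}]\,\tilde F(d\xi).$$
The telescoping used for (A.6) shows that deleting every $T$ costs $O(w(d))=o(r)$. Thus
$$\mathrm E\big[P\{\tilde\Psi(\lambda v_0(\tilde\theta))-\Psi(\lambda v)\}\big]=o(r).$$
The quotient $\{e^{-\mu v_0(\tilde\theta)}-e^{-\mu v}\}/r$ is bounded by $CRe^{-\mu/2}$. It converges locally uniformly to $-\mu v_*e^{-\mu v}$, with $v_*$ as in Fact 3. Dividing by $r$, we obtain
$$\mathrm E\big[P\{\psi_*(\lambda v)+\lambda v_*\Psi'(\lambda v)\}\big]=0.$$
The expression in braces is an integrable function of $(x_j)_{j\ge1}$. By uniqueness of Laplace transforms it vanishes a.s. By continuity, it vanishes a.s. for all $\lambda>0$ simultaneously. Setting $\lambda=1/v$ gives $v_*/v=-\psi_*(1)/\Psi'(1)$, a constant. Fact 3 now gives $\theta_*=0$, which contradicts (A.14). ∎

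### A.4 Completion of the proofs

**Proof of Proposition 2.1.** Take $\varsigma$ from Lemma A.3. If the claim fails, there is a sequence of pairs with $\ell(\tilde m,m)>0$ and $D/\ell(\tilde m,m)\to0$. Since $\ell$ is bounded on $\mathcal M\times\mathcal M$, we have $D\to0$, so Section A.3 applies. Integrating $d'$ and $\psi'$ and using Lemma A.4 gives
$$\ell(\tilde m,m)\le C(r+N+N_F)\le C(r+D).$$
Thus $r>0$ eventually and $D/r\to0$. This contradicts Lemma A.5. ∎

**Proof of Theorem 2.2.** By (2.2) and the triangle inequality,
$$\|Q_{\hat m_n}-Q_m\|_{\mathcal F}\le2\|Q_n-Q_m\|_{\mathcal F}+1/n.$$
Apply Proposition 2.1, Jensen's inequality and Lemma A.1. ∎

**Proof of Theorem 3.1.** Let $\mathbb G_1,\dots,\mathbb G_B$ be the limits in Lemma A.1, and put $S_i=\|\sum_bO_{ib}\mathbb G_b\|_{\mathcal F}$. The $S_i$ are i.i.d., because the matrix is orthogonal. Its rows other than the first sum to zero. Hence $n^{1/2}(\|Q_n-Q_m\|_{\mathcal F},\,t_n)$ converges in law to $(S_1,\,1+\max_{i\ge2}S_i)$.

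By exchangeability, the event $\{S_1<1+\max_{i\ge2}S_i\}$ has probability at least $1-1/B$. The portmanteau theorem gives the coverage statement. For every $\tilde m\in\mathcal C_n$, Proposition 2.1 gives
$$\ell(\tilde m,m)\le C(t_n+\|Q_n-Q_m\|_{\mathcal F})=O_P(n^{-1/2}).$$
This proves (i).

In (ii), a wrong decision requires $|\hat\varepsilon_n-\varepsilon|\ge n^{-1/2}\log n$. By Theorem 2.2 and Markov's inequality, this has probability at most $C/\log n$. ∎
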